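# Synchronized Twin Networks Can Have Arbitrary Dynamics: Lower Bounds for Data Mixture Optimization with Short Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

TANDEM reweights data domains by comparing two models that are synchronized and then trained apart for $K$ probing steps. Its $O(T^{-1/4})$ guarantee lets $K$ and the penalty $\gamma$ grow with the number of episodes $T$, while its experiments keep both fixed. We study what can be guaranteed for fixed $K$, with exact gradients.

First, on least-squares problems with condition number arbitrarily close to one, the validation objective and the update fields of all probing lengths up to $K$ can be prescribed independently, to any accuracy. Second, for quadratic losses with a shared training Hessian and curvature in $[1,\kappa]$, we locate a threshold. With $\gamma=1$ and the standard step size, the update field is strongly monotone if $K\ge\kappa/\mathrm e$, and it can be any affine map if $K\le\kappa/\mathrm e-3$. Third, below this threshold, with a fixed number $M\ge3$ of domains and a smooth strongly convex validation loss, the optimal rate at which any algorithm can make the update small is $T^{-1/(M-2)}$.

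## 1 Introduction

The proportions in which data domains are mixed affect what a language model learns. Choosing them is a bi-level problem: the inner level trains a model on a mixture, and the outer level scores that model on validation data.

Wang et al. [1] solve a penalized form of this problem with TANDEM. Each episode copies a proxy model into a reference model and trains both for $K$ steps, with only the reference seeing validation data. The per-domain loss differences then update the mixture. The authors state an $O(T^{-1/4})$ stationarity rate for $\gamma=T^{1/4}$ and growing $K$. Their main experiments use $\gamma=1$ and $K=5$ or $10$.

It is natural to try to extend the guarantee to fixed $K$. Truncated inner loops are known to cause bias [2, 3, 4], so exact stationarity is too much to expect. Several weaker guarantees remain plausible. The method might descend some surrogate objective, or at least converge. Agreement between several values of $K$ might certify the answer. A better mixture update might make the iterates settle at the original rate. We show that each of these fails in the worst case. None of our results contradicts the theorem in [1].

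Our contributions are the following.

- **Arbitrary dynamics.** On well-conditioned least squares of sufficiently large dimension, the objective and the update fields of lengths $1,\dots,K$ can approximate any smooth targets simultaneously (Theorem 1).
- **A threshold for the probing length.** For quadratics with a shared training Hessian and $\gamma\ge1$, we find how long a probe must be to exclude such behavior. We obtain the leading constant for gradient descent in two regimes, and the optimal order among all linear probes (Theorem 2).
- **A tight lower bound for every update rule.** Below the threshold, with non-quadratic validation losses allowed, the optimal rate for making the update small is $T^{-1/(M-2)}$. For seven domains, as in [1], this is $T^{-1/5}$ (Theorem 3).

## 2 Methodology

We first describe TANDEM as a vector field on the simplex and then determine which fields occur.

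### 2.1 Problem Formulation

Let $L_1,\dots,L_M$ be the training losses, with $M\ge2$, and let $L_\alpha=\sum_m\alpha_mL_m$. Let $L_{\rm val}$ be the average of the validation losses $L^m_{\rm val}$. Using their sum, as in [1], only rescales $\gamma$ and the step sizes. We write a mixture as $\alpha=\bar\alpha+\theta$, where $\bar\alpha$ is uniform. Then $\theta$ ranges over a simplex $\Theta$ in $V=\{x\in\mathbb R^M:\sum_mx_m=0\}$, and the problem is

$$\min_{\theta\in\Theta}H(\theta):=L_{\rm val}(u(\theta)),\qquad u(\theta)=\arg\min_wL_\alpha(w).$$

Throughout, gradients are exact, the training losses are quadratic, and the Hessians of $L_m$ and $L_{\rm val}$ lie between $I$ and $\kappa I$, where $\kappa>1$. The PL and smoothness assumptions of [1] therefore hold, and its bounds on losses and gradients hold on bounded sets.

**The twin signal.** In episode $t$, both models start from the current proxy $u^{(t)}$. The proxy takes $K$ gradient steps on $L_\alpha$, and the reference takes $K$ gradient steps on $L_{\rm val}+\gamma L_\alpha$. If they end at $u'$ and $w$, the update is

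$$\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_\alpha\hat\Delta_t),\qquad \hat\Delta_t=\gamma\,\Pi_V\big(L_m(w)-L_m(u')\big)_{m=1}^M,$$

where $\Pi$ denotes Euclidean projection. The proxy then takes $E\ge1$ steps on the new mixture. Its step size is fixed in $(0,1/\kappa]$.

The **signal** $\Delta(\theta)$ is the value of $\hat\Delta_t$ when $\theta_t=\theta$ and $u^{(t)}=u(\theta)$. On quadratic instances the algorithm tracks this field for every $E$ once $\eta_\alpha$ is small (Lemma 1). Define

$$\operatorname{res}(\theta)=\|\theta-\Pi_\Theta(\theta-\Delta(\theta))\|.$$

A **rest point** is a point with zero residual. Equivalently, $\langle\Delta(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

Without synchronization, the reference would converge to the penalized minimizer at a frozen mixture, and the signal would be the gradient of the penalized value function. The non-gradient behavior below thus comes from restarting a finite probe.

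**Probes.** Suppose $L_{\rm val}$ is quadratic, and put $S=\nabla^2(L_{\rm val}+\gamma L_\alpha)$. A **linear probe of length $K$** sends $u=u(\theta)$ to

$$w=u-p(S)\nabla L_{\rm val}(u),$$

where $p$ is a fixed polynomial of degree exactly $K-1$. This covers fixed step-size schedules and momentum. Write $q(\lambda)=\lambda p(\lambda)$ and $R=1-q$.

The **gradient probe** is gradient descent with the standard step size $\eta=1/((1+\gamma)\kappa)$. For it, $R(\lambda)=(1-\eta\lambda)^K$. Statements about running TANDEM refer to this probe.

### 2.2 Twin Networks Can Follow Any Vector Field

Wang et al. show that uniform mixing is optimal when training and validation losses agree. In that case short probes have no bad rest points either.

**Proposition 1.** *If $L_{\rm val}=L_{\bar\alpha}$, then for every $K\ge1$ and $\gamma>0$, every rest point of the gradient probe minimizes $H$.*

Now introduce the simplest kind of generalization gap:

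$$L_m(w)=\tfrac12w^\top A_mw-b_m^\top w,\qquad L^m_{\rm val}(w)=L_m(w)-\xi^\top w,\qquad I\preceq A_m\preceq\kappa I. \tag{1}$$

Up to constants, these are least-squares losses whose training and validation sets have the same inputs and differ only in their labels.

**Theorem 1.** *Fix $M\ge2$, $\kappa>1$, $\varepsilon>0$ and integers $K\ge1$, $\ell\ge0$. For each $k\le K$, fix a penalty $\gamma_k>0$ and a linear probe of length $k$, and call its signal $\Delta_k$. Let $h:V\to\mathbb R$ and $v_1,\dots,v_K:V\to V$ be smooth. Then some instance of the form (1) satisfies, for a constant $h_0$,*

$$\|H-h-h_0\|_{C^\ell(\Theta)}\le\varepsilon,\qquad \|\Delta_k-v_k\|_{C^\ell(\Theta)}\le\varepsilon\quad(k=1,\dots,K).$$

The theorem also holds when each loss difference is replaced by its linearization $\langle\nabla L_m(u),w-u\rangle$. For $k=1$ this is the gradient-alignment signal of DoGE [5].

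The dimension and the size of the labels depend on the targets and the fixed parameters. Multiplying $b_m$ and $\xi$ by $t$ multiplies $H$ and all signals by $t^2$. The same dynamics, slowed down, therefore occur with arbitrarily small labels and label shift.

**Corollary 1.** *Fix $K$, $E$, $\gamma>0$, $\kappa>1$, $\varepsilon>0$ and $\theta^*,\theta^\dagger\in\Theta$. Each behavior below occurs on an instance (1) whose objective $H$ is strongly convex and minimized within $\varepsilon$ of $\theta^*$. It occurs for every probing length $k\le K$, every initial proxy and all sufficiently small $\eta_\alpha$.*

*(a) TANDEM converges to a point within $\varepsilon$ of $\theta^\dagger$.*

*(b) If $M\ge3$, TANDEM started from the uniform mixture travels around a circle forever and does not converge.*

By (a), the learned mixture can be stable across all tested values of $K$ and still be unrelated to the optimum. The proofs are in Appendices A and B.

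### 2.3 How Long Must the Probe Be?

Theorem 1 uses domains of different curvature. We now remove that freedom. A **shared-Hessian instance** has

$$L_m(w)=\tfrac12(w-c_m)^\top A(w-c_m),\qquad L_{\rm val}(w)=\tfrac12(w-c_0)^\top B(w-c_0),$$

with $I\preceq A,B\preceq\kappa I$ and $c_1,\dots,c_M$ affinely independent. Its objective $H$ is a strongly convex quadratic. In this subsection probes must contract, meaning that $|R|<1$ on $\mathcal I=[1+\gamma,(1+\gamma)\kappa]$.

A probe is **safe** if its signal is strongly monotone on every shared-Hessian instance. If the gradient probe is safe, TANDEM with small $\eta_\alpha$ converges to a unique rest point (Lemma 2). That point is optimal whenever some mixture trains to $c_0$.

A probe is **universal** if, for every $M$, every $\theta^*\in\Theta$ and every affine $v:V\to V$, some shared-Hessian instance has $\arg\min H=\theta^*$ and $\Delta=v$ exactly.

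**Theorem 2.** *Let $\gamma\ge1$ and $\omega=\min\{\gamma,\kappa\}$.*

*(a) For $\gamma=1$, the gradient probe is safe if $K\ge\kappa/\mathrm e$ and universal if $K\le\kappa/\mathrm e-3$.*

*(b) The gradient probe is safe if $K\ge\kappa(1+\frac12\ln\omega)$. For each $\varepsilon>0$ and all sufficiently large $\omega$, it is universal if $K\le(\frac12-\varepsilon)\kappa\ln\omega$.*

*(c) There are absolute constants $c,C>0$ such that every contracting linear probe of length at most $c\sqrt\kappa\ln(1+\omega)$ is universal, and some contracting linear probe of length at most $C\sqrt\kappa\ln(1+\omega)$ is safe.*

A large penalty reduces the bias of the penalized objective, but by (b) it lengthens the probe needed for safety. By (c), momentum improves the factor $\kappa$ to $\sqrt\kappa$ and no further. The proof is in Appendix C.

### 2.4 Changing the Mixture Update Does Not Restore the Rate

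One might keep the probe and replace projected descent by a rule designed to suppress cycles. The next result limits all such rules.

**Theorem 3.** *Fix $M\ge3$ and $K,\gamma,\kappa$ for which the gradient probe is universal, and use that probe. There are $c>0$, quadratic training losses and a family of smooth validation losses, all with Hessians between $I$ and $\kappa I$, such that:*

*(a) All members of the family give the same strongly convex quadratic $H$, and their signals have a common Lipschitz bound.*

*(b) Suppose a randomized algorithm knows the training losses, queries $L_{\rm val}$ and its derivatives at $T\ge1$ points, and outputs $\theta\in\Theta$. On some member of the family,*

$$\operatorname{res}(\theta)\ge c\,T^{-1/(M-2)}\quad\text{with probability at least }1/2.$$

*Conversely, for fixed $M$ and a fixed Lipschitz bound on $\Delta$, residual $O(T^{-1/(M-2)})$ is attainable with $T$ evaluations of $\Delta$.*

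Hence, for $M\ge7$, the rate $T^{-1/4}$ cannot be recovered even if the signal replaces the hyper-gradient in the definition of stationarity. On these instances the true problem is a convex quadratic program, so the hardness comes entirely from the probe. The proof is in Appendix D.

## 3 Related Work

**Data Mixture Optimization.** The closest work is by Das et al. [4]. They give a scalar quadratic example in which a one-step horizon, started far from the optimum, selects the wrong domain. They also prove guarantees for logarithmic horizons in their unrolled method. Ivanova and Ablin [6] show that warm-started reweighting can produce overly sparse weights, and they report oscillations in simulations with a frozen model. Our failures persist with a fully trained proxy and any fixed horizon, and we identify the whole range of possible fields up to approximation.

**Bi-level Optimization.** TANDEM builds on penalty methods [7, 8]. Shaban et al. [2] show that truncated back-propagation can miss stationary points. Ji et al. [3] prove a nonvanishing error for iterative differentiation with a constant number of inner steps. These lower bounds concern bias, and leave open whether the biased method settles. For $K=1$, safety asks when $AB+BA$ is positive definite, a question studied by Strang [9]. Our positive results use the parallel sum of Anderson and Duffin [10].

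**Arbitrary Dynamics and Fixed Points.** Theorem 1 is modeled on the Sonnenschein–Mantel–Debreu theorem on excess demand [11]. Andrade et al. [12] prove a result of this kind for learning in games. Our constructions use tridiagonal chains, a standard device in oracle lower bounds [13]. Theorem 3 rests on the fixed-point bounds of Chen and Deng [14] and Chen and Teng [15]. Papadimitriou and Yannakakis [16] used fixed-point hardness in a similar way to rule out fast price adjustment.

## 4 A Worked Example

The effect is visible with two parameters and two domains. Take $K=5$ and $\gamma=1$, the values used for pretraining in [1], and let

$$A=\begin{pmatrix}2&-4\\-4&17\end{pmatrix},\quad B=\begin{pmatrix}2&4\\4&17\end{pmatrix},\quad c_0=c_1=\begin{pmatrix}1\\0\end{pmatrix},\quad c_2=\begin{pmatrix}-1\\0\end{pmatrix}.$$

Both matrices have eigenvalues $1$ and $\kappa=18$, and $S=\operatorname{diag}(4,34)$. With $x=\alpha_1-\alpha_2$ we have $H=(x-1)^2$, so all weight should go to domain 1. Formula (3) in Appendix C gives

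$$\Delta=Q_{11}(x-1)\,(1,-1),\qquad Q_{11}=1-(8/9)^5-\tfrac8{17}(1-18^{-5})\approx-0.0255.$$

The signal has the wrong sign at every suboptimal mixture. By Lemma 1, TANDEM started from the uniform mixture with small $\eta_\alpha$ moves all weight to domain 2. This raises $H$ from $1$ to its maximum $4$, while the optimum is $0$.

Since $Q_{11}<0$, Lemma 4 shows that this probe is universal at $\kappa=18$, so Theorem 3 applies. By Theorem 2(a), the five-step gradient probe with $\gamma=1$ is safe for $\kappa\le13$.

## 5 Conclusion

With a fixed probing length, the difference between synchronized twins can approximate any smooth field, whatever the validation objective. A shared training Hessian restores convergence on quadratics once the probe passes a threshold set by the conditioning and the penalty. Below that threshold, and with at least seven domains, no mixture update settles at rate $T^{-1/4}$ on all smooth strongly convex instances.

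## Appendix A. From the Signal to the Algorithm

In the two lemmas below all losses are quadratic. Constants may depend on the instance and the initial proxy, but not on $t$ or $\eta_\alpha$. Put $e_t=\|u^{(t)}-u(\theta_t)\|$ and $s_t=\|\theta_{t+1}-\theta_t\|$.

**Lemma 1.** *There are $\rho\in(0,1)$ and $C$ such that, for all small $\eta_\alpha$ and all $t$,*

$$e_{t+1}\le\rho e_t+Cs_t,\qquad\|\hat\Delta_t-\Delta(\theta_t)\|\le Ce_t,\qquad e_t\le\rho^te_0+C\eta_\alpha.$$

*Proof.* Each proxy step contracts toward the minimizer for its mixture, and $u(\cdot)$ is Lipschitz on $\Theta$. This gives the first bound.

The vector $\hat\Delta_t$ is a polynomial in $(\theta_t,u^{(t)})$, so it is bounded and Lipschitz on the compact set $\{e_t\le e_0+1\}$. On that set the second bound holds and $s_t=O(\eta_\alpha)$. Induction now gives the third bound, which keeps the iterates in the set when $\eta_\alpha$ is small. ∎

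**Lemma 2.** *If $\Delta$ is $\nu$-strongly monotone on $\Theta$, then for all small $\eta_\alpha$ the iterates converge to its unique rest point.*

*Proof.* A rest point $\theta^\circ$ exists by Brouwer's theorem and is unique by strong monotonicity. Put $d_t=\|\theta_t-\theta^\circ\|$. The projection inequality gives

$$d_{t+1}^2\le d_t^2-s_t^2-2\eta_\alpha\langle\hat\Delta_t,\theta_{t+1}-\theta^\circ\rangle.$$

We have $\langle\Delta(\theta_{t+1}),\theta_{t+1}-\theta^\circ\rangle\ge\nu d_{t+1}^2$ and $\|\hat\Delta_t-\Delta(\theta_{t+1})\|=O(e_t+s_t)$. Young's inequality and Lemma 1 give

$$d_{t+1}^2\le d_t^2-s_t^2-\eta_\alpha\nu d_{t+1}^2+C_1\eta_\alpha(e_t^2+s_t^2),\qquad e_{t+1}^2\le\rho e_t^2+C_2s_t^2.$$

For small $\eta_\alpha$, the quantity $d_t^2+e_t^2/(2C_2)$ therefore drops by at least $\eta_\alpha\nu d_{t+1}^2$ per episode. Hence $d_t\to0$. ∎

**Proof of Proposition 1.** Let $u=u(\theta)$. Every probe step decreases $L_{\rm val}+\gamma L_\alpha$, and the first decreases it by at least $\frac\eta2\|\nabla L_{\rm val}(u)\|^2$. Since $L_\alpha(w)\ge L_\alpha(u)$, the validation loss drops by at least that much. Hence

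$$\langle\Delta(\theta),\theta\rangle/\gamma=[L_\alpha(w)-L_\alpha(u)]+[L_{\rm val}(u)-L_{\rm val}(w)]\ge\tfrac\eta2\|\nabla L_{\rm val}(u)\|^2.$$

At a rest point the left side is nonpositive, so $u$ minimizes $L_{\rm val}$. ∎

## Appendix B. Proof of Theorem 1

We use two devices here and in the later appendices. A **direct sum** of instances gives each instance its own parameters and adds the losses. This adds the objectives and the signals.

A **chain matrix** $J$ is tridiagonal, with diagonal entries $(\kappa+1)/2$ and off-diagonal entries $-(\kappa-1)/8$. Its spectrum lies strictly inside $(1,\kappa)$. The Neumann series shows that all entries of $J^{-1}$ are positive.

### B.1 The Cone of Realizable Tuples

Let $X$ be the space of tuples $(h,v_1,\dots,v_K)$ that are smooth near $\Theta$. Give it the $C^\ell(\Theta)$ norm, with $h$ taken modulo constants. Let $\mathcal C$ be the closure in $X$ of the tuples $(H,\Delta_1,\dots,\Delta_K)$ of instances (1).

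Direct sums and scaling of labels make $\mathcal C$ a convex cone. Thus $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a closed subspace, and $\mathcal C+\mathcal L\subseteq\mathcal C$. We show that $\mathcal L=X$. Dividing by $|s|$ and letting $s\to\pm\infty$ gives

$$z_0+sz_1\in\mathcal C\ \text{ for all }s\in\mathbb R\quad\Longrightarrow\quad z_1\in\mathcal L.\tag{2}$$

### B.2 A Block That Isolates One Probing Length

Let $J$ have size $N=2K+1$. For $k\le K$, small $a,d\in V$ and $s\in\mathbb R$, define

$$L_m(w)=\tfrac12w^\top Jw-w_N+\tfrac12a_mw_N^2+d_mw_kw_{k+1},\qquad\xi=s\mathbf e_1.$$

This has the form (1), with $L_{\rm val}(w)=\frac12w^\top Jw-w_N-sw_1$. The minimizer $u(\theta)$ does not depend on $s$.

The Hessian $S_j$ seen by probe $j$ is tridiagonal. That probe ends at $w=w^{j,0}+s\,p_j(S_j)\mathbf e_1$, where $w^{j,0}$ is its endpoint for $s=0$. Its signal is

$$\Delta_j=\gamma_j\left[\tfrac12(w_N^2-u_N^2)\,a+(w_kw_{k+1}-u_ku_{k+1})\,d\right].$$

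The vector $p_j(S_j)\mathbf e_1$ is supported on the first $j$ coordinates. So $\Delta_j$ does not depend on $s$ if $j<k$ or $d=0$.

For $j=k$, the $k$-th coordinate of this vector is the leading coefficient of $p_k$ times $\prod_{i<k}(1+\gamma_k)J_{i,i+1}$. This is a nonzero constant $\nu_k$, independent of $\theta$, $a$ and $d$. Therefore

$$H=H|_{s=0}-s\,u_1(\theta),\qquad\Delta_k=\Delta_k|_{s=0}+s\,\gamma_k\nu_k\,w^{k,0}_{k+1}(\theta)\,d.$$

We evaluate these coefficients at $d=0$. Put $g=(J^{-1})_{NN}$ and $\varphi_a(\theta)=1/(1+g\langle a,\theta\rangle)$. Solving the inner problem gives $u=\varphi_aJ^{-1}\mathbf e_N$. For $s=0$ we then have $\nabla L_{\rm val}(u)=(\varphi_a-1)\mathbf e_N$. Probe $k$ thus changes only coordinates of index at least $N-k+1\ge k+2$. So at $d=0$,

$$u_1=(J^{-1})_{1N}\,\varphi_a,\qquad w^{k,0}_{k+1}=u_{k+1}=(J^{-1})_{k+1,N}\,\varphi_a.$$

### B.3 Density

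The functions $\varphi_a$ with small $a$ have dense span in $C^\ell(\Theta)$. Indeed, the derivatives of $\varphi_{ta}$ at $t=0$ are nonzero multiples of $\langle a,\theta\rangle^i$ for $i\ge0$. Powers of linear forms span the polynomials, which are dense.

Take $d=0$. Only $H$ depends on $s$, so (2) gives $(\varphi_a,0,\dots,0)\in\mathcal L$. Hence $\mathcal L$ contains every tuple $(h,0,\dots,0)$.

Now argue downward from $k=K$. Suppose $\mathcal L$ contains all tuples supported on $h$ and on the fields of index above $k$. Subtract those components from the tuple of the block. The result lies in $\mathcal C$ and is affine in $s$. By (2), $\mathcal L$ contains the tuple whose only nonzero entry is $v_k=w^{k,0}_{k+1}\,d$.

Replace $d$ by $\tau d$, divide by $\tau$, and let $\tau\to0$. The coefficient is jointly smooth in $(\theta,\tau)$, so we obtain $v_k=\varphi_a\,d$ up to a positive factor. These fields have dense span, which completes the induction.

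For linearized signals the same support arguments apply, with $u_{k+1}$ in place of $w^{k,0}_{k+1}$. ∎

### B.4 Proof of Corollary 1

Apply Theorem 1 with $\ell=2$, $h=\frac12\|\theta-\theta^*\|^2$ and a small tolerance $\varepsilon'$. Then $H$ is strongly convex, with minimizer within $O(\varepsilon')$ of $\theta^*$.

(a) Take every $v_k=\theta-\theta^\dagger$. Each $\Delta_k$ is strongly monotone, with rest point within $O(\varepsilon')$ of $\theta^\dagger$. Apply Lemma 2.

(b) Choose affine orthonormal coordinates $(x,z)\in\mathbb R^2\times\mathbb R^{M-3}$ and put $W=(\|x\|-r)^2+\|z\|^2$. Choose the origin and $r$ so that the circle $W=0$ passes through the uniform mixture and the tube $W\le r^2/4$ is interior to $\Theta$. Take every

$$v_k=\big((\|x\|^2-r^2)x-x^\perp,\ z\big),$$

where $x^\perp$ is $x$ rotated by a right angle. Along $-v_k$, the angle of $x$ grows at rate one, and $\dot W\le-cW$ in the tube for some $c>0$.

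While the iterates are in the tube, the projection is inactive for small $\eta_\alpha$, and Lemma 1 gives

$$W_{t+1}\le(1-c\eta_\alpha)W_t+\eta_\alpha\zeta_t,\qquad\zeta_t=C_0\varepsilon'+C(\eta_\alpha+\rho^t).$$

The angle increases by at least $\eta_\alpha(1-\zeta_t)$. Here $c$ and $C_0$ depend only on the target field and the tube. Since $W_0=0$, we get $W_t\le C_0\varepsilon'/c+O(\eta_\alpha)$. Choose $\varepsilon'$ small, and then $\eta_\alpha$ small. The iterates then stay in the tube, and the angle tends to infinity. ∎

## Appendix C. Proof of Theorem 2

Translate $w$ so that $\sum_{m=1}^Mc_m=0$, and define $Z\theta=\sum_m\theta_mc_m$ on $V$. Then $u=Z\theta$ and $w-u=-p(S)B(u-c_0)$. The part of $L_m(w)-L_m(u)$ that depends on $m$ is $-c_m^\top A(w-u)$. With $\bar A=\gamma A$ and $S=\bar A+B$, this gives

$$\Delta(\theta)=Z^\top Q(Z\theta-c_0),\qquad Q=\bar A\,p(S)B.\tag{3}$$

Call $(A,B)$ admissible if $I\preceq A,B\preceq\kappa I$. Contraction gives $0<q<2$ on $\mathcal I$.

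### C.1 Criteria for Safety and Universality

**Lemma 3.** *A probe is safe if $\max_{\mathcal I}\lambda|R(\lambda)|<2\sqrt\gamma$. It is also safe if $\gamma\ge\kappa$ and $\max_{\mathcal I}|R|<1/\sqrt{2\kappa}$.*

*Proof.* Since $Z$ is injective, it suffices to show that $z^\top Qz>0$ for $z\ne0$. Split $z=z_A+z_B$, where $z_A=S^{-1}Bz$ and $z_B=S^{-1}\bar Az$. Then $\bar Az_A=Bz_B$, so

$$\mathcal E:=z_B^\top Sz_A=z_A^\top\bar Az_A+z_B^\top Bz_B\ge\gamma\|z_A\|^2+\|z_B\|^2>0.$$

Also $z^\top Qz=\mathcal E-z_B^\top R(S)Sz_A$. The first claim follows from $\mathcal E\ge2\sqrt\gamma\|z_A\|\|z_B\|$.

If $\gamma\ge\kappa$, then $B\preceq\bar A$, and so $z^\top Bz\le2\mathcal E$. Hence $\|Sz_A\|^2=\|Bz\|^2\le2\kappa\mathcal E$. Together with $\|z_B\|^2\le\mathcal E$, this proves the second claim. ∎

**Lemma 4.** *If $z^\top Qz<0$ for some admissible pair and some $z$, then the probe is universal.*

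*Proof.* First, $Q=q(S)B-Bp(S)B$ is not symmetric. If it were, $q(S)$ would commute with $B$. Then $Q=q(S)(B-BS^{-1}B)$ would be a product of commuting positive definite matrices, and so positive definite.

Fix $\theta^*$, and allow noninjective $Z$ for the moment. The signals of instances with $\nabla H(\theta^*)=0$ form a convex cone. Taking $c_0=Z\theta^*$ puts $G(\theta-\theta^*)$ in this cone, where $G=Z^\top QZ$. Let $d,d'\in V$.

- The choice $Z=zd^\top$ gives a negative multiple of $dd^\top$. The scalar pair $A=B=1$ gives a positive multiple. So every symmetric $G$ occurs.
- Choose $z_1,z_2$ with $z_1^\top Qz_2\ne z_2^\top Qz_1$. For $Z=z_1d^\top+z_2d'^\top$, the skew part of $G$ is a fixed nonzero multiple of $dd'^\top-d'd^\top$. Cancelling symmetric parts shows that every $G$ occurs.
- Since $Q$ is not a multiple of $B$, there are $y,n$ with $y^\top Bn=0$ and $y^\top Qn\ne0$. Take $Z=yd^\top$ and $c_0=Z\theta^*\pm n$. Then $\nabla H(\theta^*)=0$ and $\Delta(\theta^*)=\mp(y^\top Qn)d$. Cancelling the linear part gives every constant field.

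The cone therefore contains all affine fields. To make $Z$ injective, add a block with $A=B=Z=I_V$ and $c_0=\theta^*$, and cancel its signal. ∎

**Lemma 5.** *If a probe is not universal, then*

$$|q(\lambda)-q(\lambda')|\le\tfrac2{\sqrt n}\big(q(\lambda)+q(\lambda')\big)\quad\text{for }1\le n\le\kappa,\ \ \lambda,\lambda'\in[\gamma+n,\gamma\kappa],\tag{4}$$

$$|q(\lambda)-q(\kappa)|\le\tfrac{4\gamma}\lambda\big(q(\lambda)+q(\kappa)\big)\quad\text{for }2\gamma\le\lambda\le\kappa.\tag{5}$$

*Proof.* Consider an admissible pair with

$$\bar A=\begin{pmatrix}a&-x\\-x&a'\end{pmatrix},\qquad B=\begin{pmatrix}b&x\\x&b'\end{pmatrix},\qquad S=\operatorname{diag}(\lambda,\lambda').$$

Put $W=B^{-1}-S^{-1}\succ0$ and $y=Bz$. Then $z^\top Qz=y^\top Wq(S)y$. By Lemma 4, the symmetric part of $Wq(S)$ has nonnegative determinant. This rearranges to the first inequality below, and the equality is a direct computation:

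$$\left(\frac{q(\lambda)-q(\lambda')}{q(\lambda)+q(\lambda')}\right)^2\le\frac{\det W}{W_{11}W_{22}}=\frac{(aa'-x^2)(bb'-x^2)}{(ab'+x^2)(a'b+x^2)}\le\Big(1-\frac{x^2}{aa'}\Big)\Big(1-\frac{x^2}{bb'}\Big).$$

For (4), take $b=b'=(n+1)/2$, $x=(n-1)/2$ and $\bar A=S-B$. The eigenvalues of $B$ are $1$ and $n$, so the pair is admissible. The last factor is $4n/(n+1)^2\le4/n$.

For (5), take $a=b=\lambda/2$, $a'=b'=\kappa/2$ and $x^2=(\lambda/2-\gamma)(\kappa/2-\gamma)$. Both $\bar A$ and $B$ have eigenvalues $\gamma$ and $(\lambda+\kappa)/2-\gamma\in[\gamma,\kappa]$, so the pair is admissible. Each factor equals $1-(1-2\gamma/\lambda)(1-2\gamma/\kappa)\le4\gamma/\lambda$. ∎

### C.2 The Thresholds

**Part (a).** If $K\ge\kappa/\mathrm e$, then on $\mathcal I$

$$\lambda R(\lambda)<\lambda\mathrm e^{-K\lambda/(2\kappa)}\le 2\kappa/(\mathrm eK)\le2,$$

and Lemma 3 applies.

Now suppose $1\le K\le\kappa/\mathrm e-3$, and put $t=\mathrm e/\kappa$. In the $2\times2$ form above, take

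$$a=b=\mathrm e,\qquad a'=b'=\kappa+1-\mathrm e,\qquad x^2=(\mathrm e-1)(\kappa-\mathrm e).$$

Both matrices have eigenvalues $1$ and $\kappa$. Since $q(2b')\ge b'/\kappa$,

$$2Q_{11}=\mathrm e\,q(2\mathrm e)-\frac{x^2}{b'}q(2b')\le1-\mathrm e(1-t)^K+(\mathrm e-1)t.$$

The inequality $(1-t)^{1/t-1}>1/\mathrm e$ gives $\mathrm e(1-t)^K>(1-t)^{-2}>1+2t$. Thus $2Q_{11}<(\mathrm e-3)t<0$, and Lemma 4 applies.

**Part (b).** If $K\ge\kappa(1+\frac12\ln\omega)$, then $\lambda\mathrm e^{-\eta K\lambda}$ decreases on $\mathcal I$. Hence

$$\max_{\mathcal I}R\le\frac1{\mathrm e\sqrt\omega},\qquad\max_{\mathcal I}\lambda R\le\frac{2\gamma}{\mathrm e\sqrt\omega}.$$

Use the first condition of Lemma 3 if $\gamma\le\kappa$, and the second otherwise.

Now let $K\le(\frac12-\varepsilon)\kappa\ln\omega$. Take $n=\omega/\ln\omega$, $\lambda=\gamma+n$ and $\lambda'=\gamma\kappa$. As $\omega\to\infty$,

$$R(\lambda)\ge\Big(1-\frac{1+1/\ln\omega}\kappa\Big)^K\ge\omega^{-1/2+\varepsilon-o(1)},\qquad R(\lambda')=(1+\gamma)^{-K}\le\tfrac12R(\lambda).$$

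Inequality (4) would force $R(\lambda)\le8/\sqrt n$, which fails for large $\omega$. So the probe is universal.

**Part (c), lower bound.** We use two classical inequalities for a polynomial $P$ of degree at most $k$ on $[a,b]$, where $0<4a\le b$:

- Markov's inequality gives $\max_{[a,b]}|P'|\le\frac{2k^2}{b-a}\max_{[a,b]}|P|$.
- Chebyshev's growth bound gives $|P(0)|\le\exp(3k\sqrt{a/b})\max_{[a,b]}|P|$.

Suppose the probe is not universal. Since $K\ge1$, we may assume $\kappa\ge2^{13}$ by taking $c$ small.

If $\omega\ge256$, let $\lambda'$ maximize $q$ on $[2\gamma,\gamma\kappa]$, and put $P=1-q/q(\lambda')$. By (4) with $n=\omega$, we have $|P|\le4/\sqrt\omega\le\omega^{-1/4}$ on this interval. Since $P(0)=1$, the growth bound gives $3K\sqrt{2/\kappa}\ge\frac14\ln\omega$.

If $\omega<256$, then $\gamma=\omega$. On $[8\gamma,\kappa]$, inequality (5) gives $q(\lambda)\le3q(\kappa)$. Applying (5) again shows that $P(\lambda)=\lambda(1-q(\lambda)/q(\kappa))$ satisfies $|P|\le16\gamma$ there. Since $P'(0)=1$, Markov's inequality followed by the growth bound for $P'$ gives

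$$1\le\frac{64\gamma(K+1)^2}\kappa\exp\big(3K\sqrt{8\gamma/\kappa}\big).$$

This forces $K=\Omega(\sqrt\kappa)$. In both cases $K=\Omega(\sqrt\kappa\ln(1+\omega))$.

**Part (c), upper bound.** Let $\Lambda=(1+\gamma)\kappa$ and $j=\lceil\sqrt\kappa\rceil$. Define the Fejér polynomial $F$, of degree $j-1$, by

$$F(\Lambda\sin^2\phi)=\frac{\sin^2(j\phi)}{j^2\sin^2\phi}.$$

It has $F(0)=1$, and on $\mathcal I$ it satisfies $0\le F\le1$ and $\lambda F\le2\gamma$.

The degree-$k$ Chebyshev polynomial $P$ for $\mathcal I$, normalized by $P(0)=1$, satisfies $|P|\le2\mathrm e^{-2k/\sqrt\kappa}$ there. For $k=\lceil\frac12\sqrt\kappa\ln(4\sqrt\omega)\rceil$ this is at most $1/(2\sqrt\omega)$. Then $R=FP$ contracts, has the required degree, and meets one of the conditions of Lemma 3. ∎

## Appendix D. Proof of Theorem 3

Put $D=M-1$ and identify $V$ isometrically with $\mathbb R^D$. Let $\Gamma=\{1,\dots,n\}^D$. A **discrete Brouwer function** is a map $f:\Gamma\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_D\}$ with two properties:

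- $z+f(z)\in\Gamma$ for all $z\in\Gamma$;
- points at $\ell_\infty$-distance one never receive opposite nonzero values.

Chen and Teng [15, Theorem 2.2] prove that, for fixed $D\ge2$ and large $n$, every randomized algorithm that finds a zero of such a function needs $\Omega(n^{D-1})$ expected queries in the worst case.

### D.1 A Smooth Hard Field

Let $\pi$ clamp $\mathbb Z^D$ to $\Gamma$ coordinatewise. Define

$$\tilde f(z)=\pi z+f(\pi z)-z,\qquad g(z)=\tilde f(z)/\max\{1,\|\tilde f(z)\|\}.$$

Then $g(z)$ is a unit vector unless $z$ is a zero of $f$.

The values of $g$ at the vertices of a unit cell lie in one closed orthant. To see this, suppose coordinate $i$ takes the values $j$ and $j+1$ on the cell. If $j\ge n$, all $\tilde f_i$ are nonpositive. If $j\le0$, all are nonnegative. Otherwise $\tilde f_i(z)=f_i(\pi z)$, and the second property of $f$ excludes opposite signs.

Fix $r>0$ with $[0,r]^D\subset\Theta$, and put $\delta=r/(n+1)$. Fix a smooth $\psi\ge0$, compactly supported in $(-1,1)^D$, whose integer translates sum to one. Set

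$$v(\theta)=-\delta\sum_{z\in\mathbb Z^D}\psi(\theta/\delta-z)\,g(z).$$

This field has three properties.

1. Its derivatives of order $j=0,1,2$ are $O(\delta^{1-j})$. Its value and all its derivatives at a point are determined by at most $2^D$ values of $f$.

2. We have $\|v(\theta)\|\ge\delta/\sqrt D$ unless some zero $z$ of $f$ satisfies $\|\theta/\delta-z\|_\infty<1$. This is because a convex combination of unit vectors in one orthant has $\ell_1$-norm at least one.

3. We have $\theta-cv(\theta)\in\Theta$ for $\theta\in\Theta$ and $0\le c\le1$. Indeed, each contributing $z$ has $g(z)=t(z'-z)$ with $z'\in\Gamma$ and $t\in(0,1]$. So $\theta+\delta g(z)$ is a convex combination of $\theta$ and $\delta z'+\theta-\delta z\in[0,r]^D$. Averaging over $z$ and using convexity of $\Theta$ gives the claim.

### D.2 Exact Realization

Let $w=(w_1,\dots,w_{K+1})\in V^{K+1}$, let $J$ be the chain matrix of size $K+1$, and put $A=J\otimes I_V$. Define

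$$L_m(w)=\tfrac12w^\top Aw-\langle\mathbf e_m-\bar\alpha,w_{K+1}\rangle.$$

Then $u_i(\theta)=\beta_i\theta$, where $\beta_i=(J^{-1})_{i,K+1}>0$. Put $x=w_1/\beta_1$ and $y=w_2-\beta_2x$, and define

$$L_{\rm val}(w)=\tfrac12w^\top Aw+\sigma\Phi(w),\qquad\Phi(w)=\sum_{i=1}^Dv_i(x)\,\delta\sin(y_i/\delta).$$

By property 1, $\nabla^2\Phi$ is bounded independently of $n$ and $f$. A fixed small $\sigma>0$ therefore keeps the validation Hessian between $I$ and $\kappa I$. At $u(\theta)$ we have $x=\theta$ and $y=0$. Hence $\Phi=0$ and $\nabla_{w_2}\Phi=v(\theta)$ there, and $H=\frac12\beta_{K+1}\|\theta\|^2$.

Let $w^{(0)}=u(\theta),\dots,w^{(K)}$ be the probe iterates, and put $P=I-\eta(1+\gamma)J$. The endpoint differs from the endpoint for $\sigma=0$ by

$$-\eta\sigma\sum_{k=0}^{K-1}(P^{K-1-k}\otimes I_V)\nabla\Phi(w^{(k)}).$$

The gradient of $\Phi$ is supported on blocks 1 and 2, and $P$ is tridiagonal. So only block 2 of the term $k=0$ reaches block $K+1$. The signal equals $-\gamma(w^{(K)}_{K+1}-u_{K+1})$, which gives

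$$\Delta(\theta)=b\,\theta+c_*v(\theta),\qquad c_*=\gamma\eta\sigma(P^{K-1})_{K+1,2}>0.$$

The scalars $b$ and $c_*$ do not depend on $n$ or $f$. Reduce $\sigma$ if needed so that $c_*\le1$.

By universality, we can add a fixed shared-Hessian instance whose signal is $-b\theta$. The direct sum has signal exactly $c_*v$. Its training losses and its objective do not depend on $n$ or $f$. With property 1, this proves (a).

### D.3 Counting Queries

By property 3, $\operatorname{res}(\theta)=c_*\|v(\theta)\|$. Suppose that for every $f$, an algorithm reaches residual below $c_*\delta/\sqrt D$ with probability at least $1/2$.

By property 1, we can simulate the algorithm and inspect the grid points next to its output with $2^D(T+1)$ queries to $f$. By property 2, repeating until success finds a zero with at most $2^{D+1}(T+1)$ expected queries. For $n=\lceil CT^{1/(D-1)}\rceil$ with $C$ large, this contradicts [15]. Since $\delta=r/(n+1)$ and $D-1=M-2$, part (b) follows.

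For the converse we use the algorithm of Chen and Deng [14]. For fixed $D\ge2$ and a fixed Lipschitz bound, it finds a point with $\|F(x)-x\|\le\varepsilon$ for a self-map $F$ of a cube, using $O(\varepsilon^{-(D-1)})$ evaluations. Apply it on a cube containing $\Theta$ to

$$F(x)=\Pi_\Theta\big(\Pi_\Theta x-\Delta(\Pi_\Theta x)\big).$$

Projection is nonexpansive and $F(x)\in\Theta$, so $\operatorname{res}(\Pi_\Theta x)\le\|x-F(x)\|\le\varepsilon$. ∎

## Appendix E. Limitations and Future Works

All results are worst-case statements with exact gradients. They do not show that these failures occur in language-model training. Statements about the iterates require a small constant mixture step size.

Theorem 1 gives no bound on the dimension or on the size of the labels relative to the signal. The positive half of Theorem 2 covers only shared-Hessian quadratics, and its lower bound does not cover probes whose coefficients adapt to the instance. Theorem 3 fixes $M$, and the third derivatives of its validation losses are not uniformly bounded, which the assumptions of [1] permit. We leave open which signals are typical when the generalization gap comes from random sampling.
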